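# ShuffleVFL: Sharp Routing Thresholds for Worker Synchronization in Vertical Federated Learning with Block Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Vertical Federated Learning (VFL) systems run several model replicas in each party and let message channels decide which replicas meet on a batch. However, their analyses either assume that the replicas agree or leave agreement to a parameter server. We ask how many different partners a worker must meet for agreement to arise without averaging.

We study ShuffleVFL, in which the passive parties assign batches to their workers independently at random. The loss is smooth and strongly convex in each party's parameters, with condition number $\kappa$, and may be jointly nonconvex. Let $\beta$ bound the second singular values of the assignment matrices. We prove that the expected dynamics synchronize the replicas from any start if $\beta\le 1/(4\kappa)$ with two parties, and if $\beta\le 1/(12\kappa^{3/2})$ with any number of parties. Both exponents are optimal.

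For random regular routing graphs with many workers, the worst-case number of partners needed is **$\Theta(\kappa^2)$ with two parties and $\Theta(\kappa^3)$ with three or more**. The gap disappears for quadratic losses. Finally, under the same routing conditions, with a Lipschitz Hessian and unbiased gradient noise of bounded fourth moment, a single final averaging suffices for linear speedup at small target error.

## 1 Introduction

VFL lets organizations that hold different features of the same examples train one model without pooling their data. To use their hardware well, PubSub-VFL (Liu et al., 2025) and OrbiVFL (Anonymous, 2026) run several workers in each party, each with its own replica of that party's model. OrbiVFL supports any number of parties and matches workers through batch identifiers, so a worker's partners can change from batch to batch.

These systems change partners to avoid waiting, and they control replica drift separately by averaging. Yet a replica that must fit many partners is under pressure to resemble the other replicas of its party. Kolehmainen et al. (2025) hypothesized such an effect for random pipeline routing and tested it experimentally.

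Two questions remain. (i) The convergence theorem of OrbiVFL assumes a bound on replica disagreement. Can the routing itself supply that bound? (ii) Each possible partner costs a wide-area connection. How sparse can the routing be, and does the answer change when a third party joins?

We answer both questions for smooth losses that are strongly convex in each party's block, with equally many workers per party and independent random assignments. Our contributions are as follows:

- We give spectral conditions under which routing alone contracts disagreement from every configuration. They do not depend on the number of workers, and they are the same for all numbers of parties from three upward (Theorem 1).
- Adding a Lipschitz Hessian and fourth-moment bounds, we derive a nonconvex convergence bound. It holds for every averaging schedule, including no averaging during training (Theorem 2).
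- We show that the two-party condition is sharp up to a constant for every routing (Theorem 3).
- With three parties, we construct a loss with $\kappa=O(d^{1/3})$ and a stable disagreeing configuration on any $d$-regular routing graphs with $d\ge256$ and small neighborhood overlaps (Theorem 4). This gives the cubic law for random regular routing (Corollary 1).

## 2 Related Work

**Dynamic routing.** SWARM (Ryabinin et al., 2023) routes activations among stage replicas for load balancing. NoLoCo (Kolehmainen et al., 2025) is the source of the hypothesis that random routing aligns replicas. Its convergence theorem concerns an outer optimizer with explicit weight averaging on a quadratic loss. To our knowledge, the published literature gives no routing threshold for agreement and no separation between two and three parties.

**Local SGD and gossip.** One-shot averaging can be asymptotically optimal under regularity assumptions at the optimum (Spiridonoff et al., 2021), but it can fail on nonconvex problems (Zhang et al., 2016). Nonconvex Local SGD bounds use repeated averaging (Yu et al., 2019; Glasgow et al., 2022). We take from this literature the analysis of the averaged iterate, and from Glasgow et al. the use of a Lipschitz Hessian with fourth moments. Gossip methods exchange parameters and work with any positive spectral gap (Koloskova et al., 2020). In our setting the replicas interact only through the loss, and the required gap depends on that loss.

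**Particles and games.** Particle methods for mean-field variational inference also combine blocks at random. Du et al. (2024) analyze uniform sampling under joint strong convexity. Our stationary configurations induce correlated equilibria of a common-interest game. Neyman (1997) characterized these for smooth, jointly concave potentials. A recent preprint (*Correlated Equilibrium: Anything Goes*, 2026) shows that any distribution with positive marginals and distinct conditionals is a strict correlated equilibrium of some finite common-interest game. We ask the quantitative question of which condition number a disagreeing equilibrium requires.

## 3 Background

There is one active party, indexed by $0$, and there are $K\ge1$ passive parties. The training loss $\mathcal F(\Theta)$ depends on $\Theta=(\theta_0,\dots,\theta_K)$. We call it *$\kappa$-admissible* if it is bounded below, has an $M$-Lipschitz Hessian for some finite $M$, and satisfies everywhere

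$$
\|\nabla^2\mathcal F\|\le L,\qquad \nabla^2_{kk}\mathcal F\succeq\mu I\quad(0\le k\le K),\qquad \mu>0,\quad L=\kappa\mu. \tag{1}
$$

Only the diagonal blocks are required to be positive. The class contains a copy of every smooth nonconvex problem. Indeed, if $f$ is $\ell$-smooth and bounded below with Lipschitz Hessian, then $f((\theta_0+\theta_1)/2)+\ell\|\theta_0-\theta_1\|^2$ is $3$-admissible.

Each party has $W\ge2$ workers with replicas $\theta_{k,w}$. The list of all replicas is a *configuration*. Write $\bar\theta_k$ for the mean replica of party $k$, and $\bar\Theta=(\bar\theta_0,\dots,\bar\theta_K)$. Disagreement is measured by

$$
V_k=\frac1W\sum_w\|\theta_{k,w}-\bar\theta_k\|^2,\qquad V_+=\sum_{k\ge1}V_k,\qquad V=V_0+V_+ .
$$

## 4 Method

### 4.1 System Overview

In each round, passive party $k$ draws a permutation $\pi_k$ of its workers from a fixed distribution. The draws are independent across parties and rounds. Top worker $v$ then works with $\pi_1(v),\dots,\pi_K(v)$. We call this group a *team*, and write $X_v$ for the model formed by its replicas.

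**Algorithm 1** ShuffleVFL

> **Input:** step size $\gamma$, round count $R$, initial replicas (not necessarily equal).
> **for** $r=0,\dots,R-1$ **do**
> 1. Each passive party draws $\pi_k$.
> 2. Each team draws a batch and sets $X_v\leftarrow X_v-\gamma(\nabla\mathcal F(X_v)+\xi_v+e_v)$.
> 3. Optionally, any party replaces its replicas by their mean.

Here $\xi_v$ is sampling noise. With $Q$ local steps of size $\eta$, we take $\gamma=\eta Q$, and $e_v$ collects the errors caused by cached values, staleness and privacy noise. For $Q=1$ with fresh, unperturbed embeddings, $e_v=0$.

### 4.2 Routing Design

Define the doubly stochastic assignment matrices and their spectral parameter by

$$
P_k(v,w)=\Pr[\pi_k(v)=w],\qquad \beta=\max_k\big\|P_k-\mathbf 1\mathbf 1^\top/W\big\| .
$$

Fixed pairing has $\beta=1$, and a uniformly random cyclic shift has $\beta=0$. To *route on a $d$-regular bipartite graph*, a party splits the graph into $d$ perfect matchings and draws one uniformly. Each of its workers then has $d$ partners.

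Let $(w_0,\dots,w_K)$ be a random team, with $w_0=v$ uniform, and let $X$ be its model. Given $v$, the passive workers are independent. The expected dynamics are

$$
\dot\theta_{k,w}=-\mathbb E[\nabla_k\mathcal F(X)\mid w_k=w]. \tag{2}
$$

Up to a factor $W$, this is the gradient flow of $\Phi=\mathbb E\,\mathcal F(X)$. A routing is *$\kappa$-synchronizing* if, for every $\kappa$-admissible loss in any dimension, every stationary configuration of $\Phi$ has $V=0$.

**Theorem 1.** *Assume (1) and one of the following:*

*(a) $K=1$ or $\mathcal F$ is quadratic, and $\beta\le1/(4\kappa)$. Set $A=1$.*

*(b) $K$ is arbitrary and $\beta\le1/(12\kappa^{3/2})$. Set $A=2\kappa$.*

*Then $Y=V_0+AV_+$ satisfies $\dot Y\le-\mu Y$ along (2), at every configuration. In particular, every stationary configuration has $V=0$.*

The exponent $3/2$ combines two estimates. At a stationary configuration, weak correlation with the top worker forces $V_+\lesssim\beta^2\kappa^2V$. There is no matching estimate for the top party, because two passive workers together may identify their top worker. Block convexity still gives $V_0\lesssim\kappa V_+$. Disagreement can therefore persist only if $\beta^2\kappa^3\gtrsim1$. Appendix B gives the proof.

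### 4.3 Convergence Analysis

Assume that, given the history and the current permutations, the $\xi_v$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_v\|^4\le\sigma^4$. The errors $e_v$ may be arbitrary subject to $\mathbb E\|e_v\|^4\le\zeta^4$. Let $\bar\Theta_r$ and $Y_r$ be the values after $r$ rounds. Let $\mathcal F^\star=\inf\mathcal F$ and $\Delta=\mathcal F(\bar\Theta_0)-\mathcal F^\star$.

**Theorem 2.** *Let $\mathcal F$ be $\kappa$-admissible, let (a) or (b) hold, and let $0<\gamma\le\mu/(20AL^2)$. Put $\Xi=A(41\gamma\sigma^2/\mu+17\zeta^2/\mu^2)$. Under the noise assumptions above, for any averaging schedule,*

$$
\frac1R\sum_{r<R}\mathbb E\|\nabla\mathcal F(\bar\Theta_r)\|^2\le\frac{2\Delta+9M^2Y_0^2/\mu}{\gamma R}+\frac{2L\gamma\sigma^2}{W}+3M^2\Xi^2+5\zeta^2. \tag{3}
$$

*If also $Y_0=0$ and the PL condition $\|\nabla\mathcal F\|^2\ge2\mu_{\rm PL}(\mathcal F-\mathcal F^\star)$ holds with $0<\mu_{\rm PL}\le L$, then*

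$$
\mathbb E[\mathcal F(\bar\Theta_R)-\mathcal F^\star]\le(1-\gamma\mu_{\rm PL})^R\Delta+\frac{L\gamma\sigma^2/W+2M^2\Xi^2+3\zeta^2}{\mu_{\rm PL}}. \tag{4}
$$

To attain the left side of (3), stop at a uniformly random round and average once. When $\zeta=0$, an expected squared gradient of at most $\epsilon^2$ takes

$$
R=O\!\left(\Big(\Delta+\frac{M^2Y_0^2}{\mu}\Big)\Big(\frac{L\sigma^2}{W\epsilon^4}+\frac{AM\sigma^2}{\mu\epsilon^3}+\frac{AL^2}{\mu\epsilon^2}\Big)\right) \tag{5}
$$

rounds. From a common initialization, the leading term is the usual one for fully synchronized minibatch SGD.

Compared with the PL bound of OrbiVFL, (4) has an explicit factor $1/W$ and needs no hypothesis on how far replicas drift. In exchange it requires (1), the routing condition, a Lipschitz Hessian and fourth moments. Appendix C gives the proof.

## 5 Lower Bounds

### 5.1 Two Parties

**Theorem 3.** *For any $K\ge1$, a routing with $\beta\ge4/\kappa$ is not $\kappa$-synchronizing. This applies whenever some $P_k$ has at most $d$ nonzero entries per row, with $d\le\kappa^2/32$ and $W\ge2d$.*

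### 5.2 Three or More Parties

Suppose parties 1 and 2 route on simple $d$-regular graphs. We say these graphs have *small overlaps* if, in their union, any two distinct workers have at most two common neighbors.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $d\ge256$, and let parties 1 and 2 route on $d$-regular graphs with small overlaps. Then some $Cd^{1/3}$-admissible loss has a configuration with*

$$
V>0,\qquad \nabla\Phi=0,\qquad \nabla^2\Phi\succ0,\qquad \nabla\mathcal F(\bar\Theta)\ne0 .
$$

*Start Algorithm 1 there with $\sigma=\zeta=0$, no averaging and $R=\lceil\gamma^{-3/2}\rceil$. As $\gamma\to0$, the left side of (3) stays bounded away from zero, while its right side tends to zero.*

In the construction, each pair of passive replicas activates a penalty that pulls the top replica toward the identity of their common neighbor. Once the top replica arrives, the penalty is almost zero but still has a steep slope in the top parameters. It therefore holds the top replicas apart while exerting little force on the passive ones.

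### 5.3 Overall Results

**Corollary 1.** *Fix $K\ge1$, $d\ge3$ and $\kappa\ge1$. Let the passive parties route on independent, uniformly random simple $d$-regular bipartite graphs. With probability tending to one as $W\to\infty$, the conclusions in Table 1 hold, where $c>0$ is an absolute constant.*

Table 1: Partners per passive worker under random regular routing.

| Parties | $\kappa$-synchronizing if | Not $\kappa$-synchronizing if |
|---|---|---|
| Two | $d\ge64\kappa^2$ | $d\le\kappa^2/32$ |
| Three or more | $d\ge576\kappa^3$ | $d\le c\kappa^3$ |

These graphs have $\beta\le2/\sqrt d$ with probability tending to one. Theorem 4 thus gives failures with $\beta=O(\kappa^{-3/2})$ for arbitrarily large $\kappa$, so the exponent in Theorem 1(b) cannot be improved. Appendix D proves the results of this section.

### 5.4 Role of the Assumptions

**Independence.** If two passive parties share one uniformly random permutation, then $\beta=0$, but their workers are permanently paired. The $2$-admissible loss $\frac12\theta_0^2+\frac12(\theta_1-\theta_2)^2$ then has disagreeing minimizing configurations.

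**Block convexity.** If the loss is a sum of per-party terms and one term has two local minima, no routing forces agreement. Our guarantees therefore do not cover general deep bottom networks.

**Scope of the lower bound.** The loss in Theorem 4 depends on the graphs and uses blocks of dimension $W$. The theorem concerns recovery from arbitrary disagreement; we do not claim that training from equal replicas reaches the bad configuration. For specially designed routings outside Theorem 4, we know only that the best degree for large $W$ lies between orders $\kappa^2$ and $\kappa^3$.

## 6 Conclusion

For smooth, block strongly convex losses, sufficiently mixing independent routing can replace averaging within each party. The number of partners needed does not grow with the number of workers. Under random regular routing it is quadratic in the condition number with two parties and cubic with three, and further parties do not raise the exponent.

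## A Math Notation

| Symbol | Meaning |
|---|---|
| $X=(X_0,X_+)$ | Model of a random team, split into top and passive blocks |
| $\delta_k=X_k-\bar\theta_k$ | Deviation of party $k$; it has mean zero and $\mathbb E\lVert\delta_k\rVert^2=V_k$ |
| $m_k=\mathbb E[\delta_k\mid v]$ | Mean deviation seen by top worker $v$ |
| $\hat X_+=\mathbb E[X_+\mid v]$ | Mean passive model seen by top worker $v$ |
| $S_k=\mathbb E\langle\delta_k,\nabla_k\mathcal F(X)\rangle$ | Restoring term; $\dot V_k=-2S_k$ along (2) |
| $S_+=\sum_{k\ge1}S_k$ | Total passive restoring term |
| $\mathbf 1_T$, $\mathbf 1_v$ | Indicator vectors of a set $T$ and of $\{v\}$ |

## B Synchronization Analysis

We prove Theorem 1 in the equivalent form

$$
S_0+AS_+\ge\frac\mu2\,Y. \tag{6}
$$

**Step 1: bound the passive parties.** Fix $k\ge1$. The deviations of its replicas sum to zero, so the definition of $\beta$ gives

$$
\mathbb E\|m_k\|^2\le\beta^2V_k,\qquad \mathbb E\,m_k=0.
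$$

Let $X'$ be $X$ with block $k$ replaced by $\bar\theta_k+m_k$. Strong convexity in that block gives

$$
\langle\delta_k-m_k,\nabla_k\mathcal F(X)-\nabla_k\mathcal F(X')\rangle\ge\mu\|\delta_k-m_k\|^2 .
$$

Given $v$, the vector $\delta_k-m_k$ has mean zero and is independent of $X'$. The term containing $X'$ therefore vanishes in expectation, and

$$
S_k\ge\mu(1-\beta^2)V_k+\mathbb E\langle m_k,\nabla_k\mathcal F(X)-\nabla_k\mathcal F(\bar\Theta)\rangle .
$$

Sum over $k$ and apply Cauchy–Schwarz, using $\mathbb E\|\nabla\mathcal F(X)-\nabla\mathcal F(\bar\Theta)\|^2\le L^2V$:

$$
S_+\ge\mu(1-\beta^2)V_+-\beta L\sqrt{V_+V}. \tag{7}
$$

**Step 2: finish case (a).** Strong convexity in the top block and $\mathbb E\delta_0=0$ give

$$
S_0\ge\mu V_0+\mathbb E\langle\delta_0,\nabla_0\mathcal F(\bar\theta_0,X_+)-\nabla_0\mathcal F(\bar\Theta)\rangle .
$$

If $K=1$, the second argument depends only on $w_1$. We may then replace $\delta_0$ by $\mathbb E[\delta_0\mid w_1]$, whose mean square is at most $\beta^2V_0$.

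If $\mathcal F$ is quadratic, its gradient is affine. We may then replace $X_+$ by $\hat X_+$, whose variance is at most $\beta^2V_+$.

In either case $S_0\ge\mu V_0-\beta L\sqrt{V_0V_+}$. Adding (7) and using $\beta\le1/(4\kappa)$,

$$
S_0+S_+\ge\big(\mu(1-\beta^2)-\tfrac32\beta L\big)V\ge\tfrac9{16}\mu V .
$$

**Step 3: bound the top party in general.** Here we compare function values. The following four inequalities hold:

$$
\begin{aligned}
\langle\delta_0,\nabla_0\mathcal F(X)\rangle&\ge\mathcal F(X)-\mathcal F(\bar\theta_0,X_+)+\tfrac\mu2\|\delta_0\|^2,\\
\mathbb E[\mathcal F(X)\mid v]&\ge\mathcal F(X_0,\hat X_+),\\
\mathbb E[\mathcal F(\bar\theta_0,X_+)\mid v]&\le\mathcal F(\bar\theta_0,\hat X_+)+\tfrac L2\mathbb E[\|X_+-\hat X_+\|^2\mid v],\\
\mathcal F(X_0,\hat X_+)-\mathcal F(\bar\theta_0,\hat X_+)&\ge\langle\delta_0,\nabla_0\mathcal F(\bar\theta_0,\hat X_+)\rangle+\tfrac\mu2\|\delta_0\|^2 .
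\end{aligned}
$$

The first and fourth are strong convexity in block $0$. The second is Jensen's inequality applied to one passive block at a time, which conditional independence permits. The third is smoothness, since the linear term has conditional mean zero.

Combine the four inequalities and take expectations. Because $\mathbb E\delta_0=0$, we may subtract $\nabla_0\mathcal F(\bar\Theta)$ in the last inner product. Cauchy–Schwarz then gives

$$
S_0\ge\mu V_0-\tfrac L2V_+-\beta L\sqrt{V_0V_+}. \tag{8}
$$

**Step 4: finish case (b).** Add $2\kappa$ times (7) to (8), and use $\sqrt{V_+V}\le V_++\sqrt{V_0V_+}$:

$$
S_0+2\kappa S_+\ge\mu V_0+\big(\tfrac32-2\beta^2-2\kappa\beta\big)LV_+-3\kappa\beta L\sqrt{V_0V_+}.
$$

The condition on $\beta$ gives $2\beta^2\le\frac1{72}$ and $2\kappa\beta\le\frac16$. It also gives

$$
3\kappa\beta L\sqrt{V_0V_+}\le\tfrac14\sqrt{\mu V_0\cdot LV_+}\le\tfrac18(\mu V_0+LV_+).
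$$

Hence $S_0+2\kappa S_+\ge\frac78\mu V_0+LV_+\ge\frac\mu2(V_0+2\kappa V_+)$. ∎

## C Convergence Analysis

We prove Theorem 2. Optional averaging leaves $\bar\Theta$ unchanged and cannot increase $Y$, so it preserves every bound below.

**Step 1: write one round in a weighted norm.** For an array $x$ indexed by party and team, define

$$
\|x\|_*^2=\frac1W\sum_v\Big(\|x_{0,v}\|^2+A\sum_{k\ge1}\|x_{k,v}\|^2\Big).
$$

In this appendix, $\delta$ and $h$ are the arrays with entries $\delta_v=X_v-\bar\Theta_r$ and $h_v=\nabla\mathcal F(X_v)-\nabla\mathcal F(\bar\Theta_r)$. Every worker belongs to exactly one team. Thus $\sum_v\delta_v=0$, $\|\delta\|_*^2=Y_r$, and $\|h\|_*^2\le AL^2Y_r$.

Put $u=h+\xi$ and $U=\|\delta-\gamma u\|_*^2$. Variance is at most the mean squared distance to any center. Taking the center $\bar\Theta_r-\gamma\nabla\mathcal F(\bar\Theta_r)$ gives

$$
Y_{r+1}\le(\sqrt U+\gamma\|e\|_*)^2. \tag{9}
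$$

**Step 2: control two moments of $U$.** Let $\mathbb E_r$ condition on the history before round $r$, and put $N=A\gamma^2(L^2Y_r+\sigma^2)$. The noise assumptions give

$$
\gamma^2\mathbb E_r\|u\|_*^2\le N,\qquad \gamma^4\mathbb E_r\|u\|_*^4\le8N^2.
$$

Also $\mathbb E_r\langle\delta,u\rangle_*=S_0+AS_+$, so (6) yields $\mathbb E_rU\le(1-\gamma\mu)Y_r+N$.

Since $U-Y_r=-2\gamma\langle\delta,u\rangle_*+\gamma^2\|u\|_*^2$, the conditional variance of $U$ is at most

$$
\mathbb E_r(U-Y_r)^2\le8Y_rN+16N^2 .
$$

As $\gamma\mu\le1/20$, it follows that

$$
\mathbb E_rU^2\le(1-\gamma\mu)^2Y_r^2+10Y_rN+17N^2\le\big((1-\gamma\mu)Y_r+10N\big)^2 .
$$

The step-size condition gives $10A\gamma^2L^2\le\gamma\mu/2$. With $y_r=(\mathbb EY_r^2)^{1/2}$, Minkowski's inequality therefore gives

$$
(\mathbb EU^2)^{1/2}\le(1-\gamma\mu/2)y_r+10A\gamma^2\sigma^2 .
$$

**Step 3: solve the disagreement recursion.** Put $s=\gamma\mu/4\le1/80$. By (9),

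$$
Y_{r+1}\le(1+s)\big(U+\gamma^2\|e\|_*^2/s\big).
$$

Minkowski's inequality gives $(\mathbb E\|e\|_*^4)^{1/2}\le A\zeta^2$, and then

$$
y_{r+1}\le(1-s)y_r+(1+s)A\gamma^2(10\sigma^2+\zeta^2/s)\le(1-s)y_r+s\,\Xi .
$$

Hence $y_r\le(1-s)^rY_0+\Xi$.

**Step 4: descend along the mean.** Let $g_r=\nabla\mathcal F(\bar\Theta_r)$, and let bars denote averages over teams. Then

$$
\bar\Theta_{r+1}=\bar\Theta_r-\gamma(g_r+\bar\xi+q_r),\qquad q_r=\bar h+\bar e.
$$

Because $\sum_v\delta_v=0$, the linear Taylor terms in $\bar h$ cancel, so $\|\bar h\|\le MY_r/2$. Step 3 gives

$$
\mathbb E\|q_r\|^2\le M^2(1-s)^rY_0^2+M^2\Xi^2+2\zeta^2. \tag{10}
$$

Smoothness and $-\langle g_r,q_r\rangle\le\frac14\|g_r\|^2+\|q_r\|^2$ give

$$
\mathcal F(\bar\Theta_{r+1})\le\mathcal F(\bar\Theta_r)-\gamma\langle g_r,g_r+\bar\xi\rangle+\tfrac\gamma4\|g_r\|^2+\gamma\|q_r\|^2+L\gamma^2\big(\|g_r+\bar\xi\|^2+\|q_r\|^2\big).
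$$

Now use $\mathbb E_r\bar\xi=0$, $\mathbb E_r\|\bar\xi\|^2\le\sigma^2/W$ and $L\gamma\le1/20$:

$$
\mathbb E\mathcal F(\bar\Theta_{r+1})\le\mathbb E\mathcal F(\bar\Theta_r)-\frac\gamma2\mathbb E\|g_r\|^2+\frac{L\gamma^2\sigma^2}{W}+\frac{21}{20}\gamma\,\mathbb E\|q_r\|^2. \tag{11}
$$

**Step 5: sum over rounds.** Sum (11), insert (10), and use $\sum_r(1-s)^r\le4/(\gamma\mu)$. This proves (3).

Under the PL condition, (11) contracts the expected loss gap by $1-\gamma\mu_{\rm PL}$, up to its last two terms. Summing the geometric series proves (4).

For (5), take $\gamma$ to be a small absolute multiple of

$$
\min\Big\{\frac{W\epsilon^2}{L\sigma^2},\ \frac{\mu\epsilon}{AM\sigma^2},\ \frac{\mu}{AL^2}\Big\}.\qquad ∎
$$

## D Lower-Bound Constructions

A party that a construction does not use receives a scalar parameter, the loss term $\frac12\theta_k^2$, and replicas equal to zero.

### D.1 Proof of Theorem 3

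Suppose $P_1$ attains $\beta$. Choose nonzero $f,g\perp\mathbf 1$ with $P_1g=\beta f$ and $P_1^\top f=\beta g$.

Let $u:\mathbb R\to\mathbb R$ be smooth and vanish on an open interval containing all entries of $f$ and $g$. Require $0\le u''\le2$, with $u''=2$ outside a bounded interval. Define

$$
\mathcal F(z,x)=\tfrac12(z^2+x^2)+\beta^{-1}\big(u(z)+u(x)-zx\big).
$$

This loss is bounded below and has a Lipschitz Hessian. Its block curvatures are at least $1$, and its Hessian norm is at most $1+3/\beta\le4/\beta\le\kappa$. By the singular-vector equations, the configuration $\theta_{0,v}=f_v$, $\theta_{1,w}=g_w$ is stationary. It has $V>0$.

If each row of $P_k$ has at most $d$ nonzero entries, then

$$
W/d\le\|P_k\|_F^2\le1+(W-1)\beta^2 .
$$

For $W\ge2d$ this gives $\beta^2\ge1/(2d)$, which is at least $16/\kappa^2$ when $d\le\kappa^2/32$. ∎

### D.2 Turning Outward Forces into a Stable Configuration

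The next lemma adds a convex function with prescribed gradients to each block. It is in the spirit of smooth convex interpolation (Taylor et al., 2017), and we prove it directly.

**Lemma 1.** *Let $G$ have a Lipschitz Hessian with $\|\nabla^2G\|\le H$. Let $\rho_k>0$, and suppose $\nabla^2_{kk}G\succeq0$ wherever $\|\theta_k\|\le3\rho_k$. Fix a configuration with $\|\theta^*_{k,w}\|\le\rho_k$, and define at that configuration*

$$
n_{k,w}=-\theta^*_{k,w}-\mathbb E[\nabla_kG(X)\mid w_k=w].
$$

*Suppose $\Lambda>0$, $\Lambda\ge2H$, and for all $k$ and $w\ne w'$,*

$$
\langle n_{k,w},\theta^*_{k,w}-\theta^*_{k,w'}\rangle>\frac2\Lambda\max_{j}\|n_{k,j}\|^2. \tag{12}
$$

*Then some admissible loss with $\mu=1$ and $L=1+H+3\Lambda$ has $\nabla\Phi=0$ and $\nabla^2\Phi\succ0$ at this configuration.*

*Proof.* **Step 1: build the convex terms.** Put $c_{k,w}=\theta^*_{k,w}-n_{k,w}/\Lambda$, and let $\mathcal C_k$ be the convex hull of these points. By (12),

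$$
\langle n_{k,w},c_{k,w'}-c_{k,w}\rangle<0\qquad(w'\ne w).
$$

Hence every point sufficiently near $\theta^*_{k,w}$ has $c_{k,w}$ as its projection onto $\mathcal C_k$. Define

$$
u_k(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal C_k)^2+(\|\theta\|-2\rho_k)_+^2 .
$$

This function is convex and $3$-smooth, and it equals $\frac12\|\theta-c_{k,w}\|^2$ near $\theta^*_{k,w}$. For $\|\theta\|\ge2.7\rho_k$, its second term has Hessian at least $2(1-2/2.7)I\succeq\frac12I$.

Convolve $u_k$ with a smooth, even probability density of sufficiently small support. The result $\tilde u_k$ is convex and $3$-smooth, and has a Lipschitz Hessian. It satisfies $\nabla^2\tilde u_k\succeq\frac12I$ for $\|\theta\|\ge3\rho_k$. Near each $\theta^*_{k,w}$ it differs from $u_k$ by a constant.

**Step 2: check admissibility.** Set

$$
\mathcal F(\Theta)=\tfrac12\|\Theta\|^2+G(\Theta)+\Lambda\sum_k\tilde u_k(\theta_k).
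$$

Its Hessian is Lipschitz and has norm at most $1+H+3\Lambda$. Where $\|\theta_k\|\le3\rho_k$, every term has a positive semidefinite $k$th Hessian block. Elsewhere, $\Lambda\nabla^2\tilde u_k\succeq HI$ offsets $G$. Thus $\nabla^2_{kk}\mathcal F\succeq I$ everywhere.

The last term is at least $\Lambda\|\Theta\|^2-O(1+\|\Theta\|)$, while $G\ge-\frac H2\|\Theta\|^2-O(1+\|\Theta\|)$. Hence $\mathcal F$ is bounded below.

**Step 3: check the configuration.** We have $\Lambda\nabla\tilde u_k(\theta^*_{k,w})=n_{k,w}$, so the right side of (2) vanishes. At every team model, $\nabla^2\mathcal F\succeq(1-H+\Lambda)I\succ0$. Every worker occurs in a random team with probability $1/W$, so $\nabla^2\Phi\succ0$. ∎

### D.3 Proof of Theorem 4

**Step 1: place the replicas.** Write $z,x,y\in\mathbb R^W$ for the blocks of parties $0,1,2$, with coordinates indexed by top workers. We use $a$ for workers of party 1, $b$ for workers of party 2, and $N(\cdot)$ for neighborhoods. Put $t=d^{1/6}$, so that $t^3=\sqrt d$, and set

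$$
\theta^*_{0,v}=t\mathbf 1_v,\qquad \theta^*_{1,a}=p_a:=\frac{\mathbf 1_{N(a)}}{\sqrt d},\qquad \theta^*_{2,b}=p_b:=\frac{\mathbf 1_{N(b)}}{\sqrt d}.
$$

Take $\rho_0=t$ and $\rho_1=\rho_2=1$. The passive replicas are unit vectors, and those of distinct workers have inner product at most $2/d$. The sets $T_{ab}=N(a)\cap N(b)$ have at most two elements.

**Step 2: define the interaction.** Let

$$
\phi(s)=(2s-1)_+^3,\qquad \psi(s)=s+\sqrt{1+s^2}.
$$

Both functions are nonnegative and convex. They satisfy

$$
\phi(1)=1,\quad \phi'(1)=6,\quad \psi(0)=\psi'(0)=1,\quad 0<\psi'\le2,\quad 0<\psi''\le1 .
$$

Fix a smooth function $\omega$ with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define

$$
\begin{aligned}
\Gamma(z,x,y)&=\sum_{a,b}\phi(\langle p_a,x\rangle)\,\phi(\langle p_b,y\rangle)\,\psi\big(t^2-t\langle\mathbf 1_{T_{ab}},z\rangle\big),\\
G(z,x,y)&=-20t^2\langle z,x+y\rangle+3\,\omega(\|z\|/t)\,\omega(\|x\|)\,\omega(\|y\|)\,\Gamma(z,x,y).
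\end{aligned}
$$

The function $\Gamma$ is convex in each block separately. Where $\|\theta_k\|\le3\rho_k$, the cutoff for block $k$ equals one, and the other cutoffs are nonnegative factors that do not depend on $\theta_k$. Thus $G$ satisfies the convexity hypothesis of Lemma 1.

The Hessian of $G$ is Lipschitz, because $\phi''$ is Lipschitz and the nonquadratic part of $G$ has compact support.

**Step 3: bound the Hessian independently of $W$.** Let $\|x\|\le4$, and suppose that $n\ge1$ workers $a$ satisfy $\langle p_a,x\rangle>1/2$. Summing over these workers,

$$
\frac n2\le4\Big\|\sum_ap_a\Big\|\le4\sqrt{n+2n^2/d}.
$$

So $n\le64+128n/d\le64+n/2$, and $n\le128$. The same holds for $y$. Since $\phi$, $\phi'$ and $\phi''$ vanish on $(-\infty,1/2]$, at most $128^2$ terms contribute to $\Gamma$ and its first two derivatives at any point in the support of the cutoffs.

On that support, the $\phi$ factors and their first two derivatives are bounded by absolute constants. Also $\|z\|\le4t$ and $\|\mathbf 1_{T_{ab}}\|\le\sqrt2$, so the argument of $\psi$ is at most $7t^2$. As a function of $z$, the $\psi$ factor therefore has value at most $1+14t^2$, gradient norm at most $2\sqrt2\,t$, and Hessian norm at most $2t^2$.

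Since $t\ge1$, the first two derivatives of the cutoffs are bounded by absolute constants. The bilinear term has Hessian norm $20\sqrt2\,t^2$. The product rule gives $\|\nabla^2G\|\le H:=C_0t^2$ for an absolute constant $C_0$.

**Step 4: compute the passive forces.** Consider a team $(v,a,b)$ and its model $(t\mathbf 1_v,p_a,p_b)$. Near this point all cutoffs equal one, and only the $(a,b)$ term of $\Gamma$ is nonzero. Since $v\in T_{ab}$, the argument of $\psi$ is zero at the point. Hence

$$
\nabla_xG=-20t^3\mathbf 1_v+18p_a,\qquad \nabla_zG=-20t^2(p_a+p_b)-3t\,\mathbf 1_{T_{ab}} .
$$

Given $a$, the top worker is uniform on $N(a)$, so $\mathbb E[\mathbf 1_v\mid a]=p_a/t^3$. Therefore

$$
n_{1,a}=-p_a+20p_a-18p_a=p_a ,
$$

and likewise $n_{2,b}=p_b$. For these parties the left side of (12) is at least $1-2/d$, so (12) holds for $\Lambda\ge3$.

**Step 5: compute the top forces.** We have

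$$
n_{0,v}=-t\mathbf 1_v+3t\,s_v+20t^2r_v,\qquad s_v=\mathbb E[\mathbf 1_{T_{ab}}\mid v],\quad r_v=\mathbb E[p_a+p_b\mid v].
$$

Let $v'\ne v$. Small overlaps and conditional independence give $s_v(v)=1$ and $s_v(v')\le4/d^2\le1/3$. Also $r_v(v)=2/\sqrt d\ge r_v(v')$. It follows that

$$
\langle n_{0,v},t\mathbf 1_v-t\mathbf 1_{v'}\rangle\ge-t^2+2t^2=t^2 .
$$

Next, $\|s_v\|\le\sqrt2$. The inner-product bound gives $\|\mathbb E[p_a\mid v]\|^2\le1/d+2/d$, and the same holds for $b$. Thus $\|r_v\|\le2\sqrt3/t^3$, and

$$
\|n_{0,v}\|\le t+3\sqrt2\,t+40\sqrt3/t\le75t .
$$

Condition (12) therefore holds for all three parties with $\Lambda=2H+12000$. Lemma 1 gives a loss with $\mu=1$ and $L=O(t^2)=O(d^{1/3})$, for which $\nabla\Phi=0$ and $\nabla^2\Phi\succ0$ at $\theta^*$. The replicas are distinct, so $V>0$.

**Step 6: make the average nonstationary.** The top block of $\bar\Theta^*$ is $t\mathbf 1/W$, so $\bar\Theta^*$ is not a team model. If $\nabla\mathcal F(\bar\Theta^*)=0$, add a smooth function with nonzero gradient there, Hessian norm at most $1/2$, and compact support avoiding all team models. This leaves $\Phi$ unchanged near $\theta^*$. The condition number is then at most $2L+1\le Cd^{1/3}$.

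**Step 7: keep the algorithm near the configuration.** Choose a closed ball of radius $\varrho$ around $\theta^*$ on which $\Phi$ is convex and $\|\nabla\mathcal F(\bar\Theta)\|\ge c_0>0$. With $\sigma=\zeta=0$, a round has the form $\theta^+=\theta-\gamma g$. Here $\mathbb E[g\mid\theta]=W\nabla\Phi(\theta)$, and $\|g\|\le G_0$ on the ball for some constant $G_0$.

Convexity gives $\langle\theta-\theta^*,\nabla\Phi(\theta)\rangle\ge0$ on the ball, so there

$$
\mathbb E[\|\theta^+-\theta^*\|^2\mid\theta]\le\|\theta-\theta^*\|^2+\gamma^2G_0^2 .
$$

Stop the process when it first leaves the ball. By Markov's inequality, it leaves within $R$ rounds with probability at most $R\gamma^2G_0^2/\varrho^2$. For $R=\lceil\gamma^{-3/2}\rceil$ this tends to zero, so the left side of (3) has lower limit at least $c_0^2$. The right side tends to zero because $\gamma R\to\infty$. ∎

### D.4 Proof of Corollary 1

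Brito et al. (2022) prove that, for fixed degrees $d_1,d_2\ge3$, a uniformly random bipartite biregular graph has second adjacency eigenvalue at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$ with probability tending to one. Taking $d_1=d_2=d$ and a union bound over the $K$ graphs gives $\beta\le2/\sqrt d$. Theorem 1 then gives both sufficient conditions, and Theorem 3 gives the two-party failure.

A violation of small overlaps is a copy of the complete bipartite graph $K_{2,3}$ in the union of the first two graphs. There are $O(W^5)$ possible copies, each with six edges. In the configuration model, six given edges are present with probability $O(W^{-6})$. The graphs are simple with probability bounded below for fixed $d$, so the same estimate holds for uniformly random simple graphs. Small overlaps therefore hold with probability $1-O(1/W)$.

Take $c=\min\{C^{-3},91^{-3}\}$ and suppose $d\le c\kappa^3$. If $d\ge256$, then $Cd^{1/3}\le\kappa$ and Theorem 4 applies. If $d<256$, then $\kappa\ge91$, so $d\le\kappa^2/32$ and Theorem 3 applies. ∎
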